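\documentclass[11pt]{article}
\usepackage{lmodern}
\usepackage{amsfonts,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{An elementary proof of the large deviation principles in the deep limit of wide random neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An infinitely wide random neural network defines a Gaussian field on the sphere. Di Lillo, Macci and Pacchiarotti centered this field at the North Pole or at its spherical average and let the depth grow. They obtained finite-dimensional large deviation principles in the low-disorder and sparse regimes, and showed that the functional principle holds in the first regime and fails in the second. We give a short proof of these results, under the same hypotheses, which uses no theorem from large deviation theory or from the theory of Gaussian measures on Banach spaces. The functional principle rests on Markov's inequality for difference quotients, with exponent equal to the speed. Its failure in the sparse regime follows by comparing two half-spaces. The argument applies to the centering by any probability measure.
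\end{abstract}

\section{Introduction}
When the widths of a feedforward network with Gaussian weights diverge, its output becomes a Gaussian field \cite{Neal}. For inputs on the sphere and depth $L$, the covariance of this field $T_L$ is the $L$-th iterate of a single function $\kappa$ \cite{DFS}. This function is a probability generating function, which links deep networks to branching processes \cite{LT}. The value of $\kappa'(1)$ separates the \emph{low-disorder}, \emph{sparse} and \emph{high-disorder} regimes of \cite{DMSV}, and in the first two the increments of $T_L$ vanish as $L\to\infty$.

Large deviations of random networks have mostly been studied for growing width; see, for instance, \cite{MPPTT} and its references. For growing depth, fluctuations of nonlinear functionals are treated in \cite{DMM}, and large deviations are due to Di Lillo, Macci and Pacchiarotti \cite{DMP}. The main result of \cite{DMP} is a functional large deviation principle for the centered fields in the low-disorder regime (Theorem 4.1 there). It comes with finite-dimensional principles whenever $\kappa'(1)\le1$ (Theorems 3.1 and 3.2), and with the failure of the functional principle in the sparse regime (Theorem 4.2).

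The proof of the main result in \cite{DMP}, which is the only one we know of, combines four general theorems: those of G\"artner--Ellis and Dawson--G\"artner, Kolmogorov's tightness criterion, and a theorem of Baldi \cite{Baldi} which turns tightness of Gaussian laws into exponential tightness. The last one depends in turn on a uniform version of Fernique's theorem and on a theorem of de Acosta \cite{deAcosta}. One could instead quote the large deviation principle for weakly convergent Gaussian sequences (\cite[Theorem 1.1]{Baldi}; see also \cite{Chevet}), but this only moves the work into the citation.

In this paper we prove the four theorems of \cite{DMP} without any of these tools. There are three simplifications.
\begin{itemize}
\item We never pass from tightness to exponential tightness. In the low-disorder regime, if $v_L$ is the speed, every difference quotient of $T_L$ has absolute moment of order $v_L$ at most $1$. Markov's inequality then gives the compact sets we need, and both large deviation bounds can be read off the Gaussian density.
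\item In the sparse regime we test the two bounds on half-spaces. There is no need to invert covariance matrices, to identify a candidate rate function, or to prove that it is good.
\item One covariance identity covers every centering, with no spherical harmonics. One telescoping sum gives both the limit of the sparse iteration and the uniform bound needed to integrate it.
\end{itemize}
Beyond elementary analysis, we use only the Arzel\`a--Ascoli theorem and, for the statement on weak convergence, Prokhorov's theorem.

The individual devices are not new. The monotonicity and the change of variable in Lemma~\ref{lem:iteration} appear in \cite{DMP} and are classical for branching processes \cite{AN}. The increment bound \eqref{eq:increment} is also from \cite{DMP}. Inequality \eqref{eq:GRR} is a simple case of the Garsia--Rodemich--Rumsey lemma \cite{GRR}, which has been applied to Gaussian large deviations before, e.g.\ in \cite{FV}. Deriving tails from high moments is standard, and for Gaussian processes on an interval exponential tightness was deduced from H\"older conditions on the covariance in \cite{MP}. The two covering arguments in Lemma~\ref{lem:gauss} are special cases of those in \cite[Chapter 4]{DZ}. Our contribution is to assemble these devices into a short, complete proof.

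Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:fdd} and~\ref{sec:functional} state the finite-dimensional and the functional results, and Appendix~\ref{app} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Large deviations}
Let $v_L\to\infty$, and let $I$ be a lower semicontinuous function from a metric space to $[0,\infty]$. Random elements $U_L$ of this space satisfy the large deviation principle (LDP) with speed $v_L$ and rate function $I$ if
\[
\limsup_{L\to\infty}\frac{\log P(U_L\in F)}{v_L}\le-\inf_F I,
\qquad
\liminf_{L\to\infty}\frac{\log P(U_L\in O)}{v_L}\ge-\inf_O I
\]
for all closed $F$ and open $O$. The rate function is good if the sets $\{I\le s\}$, $s<\infty$, are compact.

For a compact metric space $A$, let $C(A)$ be the space of continuous real functions on $A$ with the supremum norm. The following criterion is proved in Appendix~\ref{app:gauss}.

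\begin{lemma}\label{lem:gauss}
Let $U_L$ be continuous centered Gaussian fields on $A$, and let $v_L\to\infty$. Suppose that:
\begin{enumerate}
\item[(i)] $b_L(x,y):=v_L\Cov(U_L(x),U_L(y))$ has a finite limit $b(x,y)$ for all $x,y\in A$;
\item[(ii)] for each $M>0$ there is a compact $K_M\subset C(A)$ such that $P(U_L\notin K_M)\le e^{-Mv_L}$ for all large $L$.
\end{enumerate}
Then $\{U_L\}_{L\ge1}$ satisfies the LDP in $C(A)$ with speed $v_L$ and good rate function
\begin{equation}\label{eq:rate}
I(f)=\sup\Big\{\sum_{i=1}^m\theta_if(x_i)-\frac12\sum_{i,j=1}^m\theta_i\theta_jb(x_i,x_j)\Big\},
\end{equation}
where the supremum is over $m\ge1$, distinct $x_1,\dots,x_m\in A$ and $\theta\in\R^m$. If $A$ is finite, (ii) follows from (i).
\end{lemma}

\subsection{Random neural networks and the three regimes}
We work with the class of fields of \cite[Section 2.4]{DMP}. Fix $d\ge1$ and a function $\kappa\in C^1([-1,1])$ of the form
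\[
\kappa(t)=\sum_{q\ge0}p_qt^q,\qquad p_q\ge0,\qquad\sum_{q\ge0}p_q=1,
\]
with infinitely many $p_q\ne0$. For a calibrated network without biases, the $p_q$ are the normalized squares of the Hermite coefficients of the activation function. Comparing series term by term, we have $\kappa'(1)=\sum_q qp_q>0$ and
\begin{equation}\label{eq:kappa}
|\kappa(t)|<1,\qquad|\kappa'(t)|<\kappa'(1)\qquad\text{for }|t|<1.
\end{equation}
Put $\kappa_0(t)=t$ and $\kappa_{L+1}=\kappa\circ\kappa_L$. For $L\ge1$, let $T_L$ be a continuous centered Gaussian field on the unit sphere $\Sd\subset\R^{d+1}$ with
\[
\Cov(T_L(x),T_L(y))=\kappa_L(\ip xy).
\]
The low-disorder, sparse and high-disorder regimes correspond to $\kappa'(1)<1$, $\kappa'(1)=1$ and $\kappa'(1)>1$. The theorems of \cite{DMP} concern the first two.

\subsection{Centered fields on the sphere}
Fix a Borel probability measure $\nu$ on $\Sd$ and set
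\[
U_L(x)=T_L(x)-\int T_L\,d\nu .
\]
This is again a continuous centered Gaussian field. For a bounded Borel function $\g$ on $[-1,1]$, define
\begin{multline}\label{eq:b}
b_\g(x,y)=\int\big[\g(\ip xz)+\g(\ip yz)\big]\,\nu(dz)\\
-\iint\g(\ip zw)\,\nu(dz)\,\nu(dw)-\g(\ip xy).
\end{multline}
By bilinearity, for any $v_L>0$,
\begin{equation}\label{eq:cov}
v_L\Cov(U_L(x),U_L(y))=b_{\g_L}(x,y),\qquad\text{where }\g_L:=v_L(1-\kappa_L).
\end{equation}

The two centerings of \cite{DMP} are the following. If $\nu$ is the point mass at the North Pole $N$, then $U_L=T_L-T_L(N)$ and, when $\g(1)=0$,
\begin{equation}\label{eq:b1}
b_\g(x,y)=\g(\ip xN)+\g(\ip yN)-\g(\ip xy).
\end{equation}
If $\nu$ is the uniform probability measure $\lambda$, we subtract the spherical average. Under $\lambda(dz)$, the variable $\ip xz$ has density proportional to $(1-t^2)^{d/2-1}$ for every $x$, so
\begin{equation}\label{eq:b2}
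b_\g(x,y)=\frac{\int_{-1}^1\g(t)(1-t^2)^{d/2-1}\,dt}{\int_{-1}^1(1-t^2)^{d/2-1}\,dt}-\g(\ip xy).
\end{equation}

\section{Results for finite-dimensional distributions}\label{sec:fdd}
As in \cite{DMP}, the next condition is imposed only in the sparse regime.

\begin{assumption}\label{ass:A}
There are $c\ne0$ and $\rho>1$ such that
\[
1-\kappa(t)=\kappa'(1)(1-t)-c(1-t)^\rho+o\big((1-t)^\rho\big)\qquad\text{as }t\to1^-.
\]
\end{assumption}

The speed is
\[
v_L=\begin{cases}\kappa'(1)^{-L}&\text{if }\kappa'(1)<1,\\ L^{1/(\rho-1)}&\text{if }\kappa'(1)=1.\end{cases}
\]

\begin{theorem}\label{thm:fdd}
Suppose that $\kappa'(1)<1$, or that $\kappa'(1)=1$ and Assumption~\ref{ass:A} holds. Let $\g=\lim_L\g_L$, let $\underline x=(x_1,\dots,x_m)$ consist of distinct points of $\Sd$, and put $B(\underline x)=(b_\g(x_i,x_j))_{i,j=1}^m$. Then the vectors $(U_L(x_1),\dots,U_L(x_m))$ satisfy the LDP in $\R^m$ with speed $v_L$ and good rate function
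\[
I_\g(\underline y;\underline x)=\sup_{\theta\in\R^m}\Big\{\ip\theta{\underline y}-\frac12\ip\theta{B(\underline x)\theta}\Big\}.
\]
Multiplied by $\sqrt{v_L}$, they converge weakly to $\mathcal N(0,B(\underline x))$.
\end{theorem}

By \eqref{eq:b1} and \eqref{eq:b2}, this contains Theorems 3.1 and 3.2 of \cite{DMP}. There $\g$ is called $\mathfrak L$ in the low-disorder regime and $\mathfrak S$ in the sparse regime. Its existence is part of the next lemma.

\begin{lemma}\label{lem:iteration}
Under the hypotheses of Theorem~\ref{thm:fdd}, the functions $\g_L$ are uniformly bounded and converge pointwise on $[-1,1]$. Moreover:
\begin{enumerate}
\item[(a)] if $\kappa'(1)<1$, then $0\le\g_L(t)\le1-t$;
\item[(b)] if $\kappa'(1)=1$, then $c>0$, and the limit $\g(t)$ equals $0$ when $\kappa(t)=1$ and $h:=(c(\rho-1))^{-1/(\rho-1)}$ otherwise. In particular $\g=h$ on $(-1,1)$.
\end{enumerate}
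\end{lemma}

\section{Functional results}\label{sec:functional}
We begin with the main theorem. For the two centerings above, it is Theorem 4.1 of \cite{DMP} together with the weak convergence in Remark 4.1 there.

\begin{theorem}\label{thm:main}
Suppose that $\kappa'(1)<1$. Then $\{U_L\}_{L\ge1}$ satisfies the LDP in $C(\Sd)$ with speed $v_L=\kappa'(1)^{-L}$ and good rate function
\[
I(f)=\sup\big\{I_\g(f(x_1),\dots,f(x_m);\underline x):\ m\ge1,\ x_1,\dots,x_m\in\Sd\text{ distinct}\big\}.
\]
Moreover, $\sqrt{v_L}\,U_L$ converges weakly in $C(\Sd)$ to a centered Gaussian field with covariance $b_\g$.
\end{theorem}

Both assertions come from one estimate for the H\"older seminorm
\[
[f]=\sup_{x\ne y}\frac{|f(x)-f(y)|}{\|x-y\|^{1/2}}.
\]
We use it with $p=v_L$ for the LDP and with $p=4d$ for weak convergence.

\begin{lemma}\label{lem:holder}
There is a constant $C_d$, depending only on $d$, with the following property. If $X$ is a continuous centered Gaussian field on $\Sd$ and $\Var(X(x)-X(y))\le\|x-y\|^2$ for all $x,y$, then
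\[
P\big([X]>C_dR\sqrt p\,\big)\le R^{-p}\qquad\text{for all real }p\ge4d,\ R>0.
\]
\end{lemma}

In the sparse regime both conclusions of Theorem~\ref{thm:main} are false. The next statement contains Theorem 4.2 of \cite{DMP}, where Assumption~\ref{ass:A} enters through the exponent $\rho$.

\begin{theorem}\label{thm:sparse}
Suppose that $\kappa'(1)=1$ and Assumption~\ref{ass:A} holds. Then $\{U_L\}_{L\ge1}$ does not satisfy the LDP in $C(\Sd)$ with speed $v_L=L^{1/(\rho-1)}$ for any rate function, good or not. Moreover, no subsequence of $\{\sqrt{v_L}\,U_L\}_{L\ge1}$ converges weakly in $C(\Sd)$.
\end{theorem}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}
The function $I$ is a supremum of continuous functions, one of which is zero. Hence it is nonnegative and lower semicontinuous. Given points $x_1,\dots,x_m$, we write $B_L=(b_L(x_i,x_j))_{i,j}$ and $B=(b(x_i,x_j))_{i,j}$, so that $B_L\to B$.

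\medskip\noindent\emph{Upper bound.}
Let $F$ be closed. We may assume $\inf_FI>0$; take $0<M<\inf_FI$. By \eqref{eq:rate}, each point of $F$ lies in an open set of the form
\[
H=\Big\{u\in C(A):\ \sum_i\theta_iu(x_i)-\tfrac12\ip\theta{B\theta}>M\Big\}.
\]
Since $\E\exp(v_L\sum_i\theta_iU_L(x_i))=\exp(\frac12v_L\ip\theta{B_L\theta})$, Markov's inequality gives $P(U_L\in H)\le e^{-v_L(M+o(1))}$. Finitely many such sets cover $F\cap K_M$. Together with (ii), this yields $P(U_L\in F)\le e^{-v_L(M+o(1))}$. Now let $M\uparrow\inf_FI$.

\medskip\noindent\emph{Lower bound.}
Let $O$ be open, let $f\in O$ with $I(f)<\infty$, and take $M>I(f)$. The compact set $K_M\setminus O$ does not contain $f$, so it is covered by the open sets $\{u:|u(x)-f(x)|>\eta\}$ with $x\in A$ and $\eta>0$. A finite subcover provides distinct $x_1,\dots,x_m$ and $\eta>0$ such that
\[
V:=\{u:\ \max_i|u(x_i)-f(x_i)|\le\eta\}\subset O\cup K_M^c.
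\]
The vector $\underline y=(f(x_i))_i$ is orthogonal to $\ker B$, for otherwise \eqref{eq:rate} would be infinite. As $B$ is symmetric, $\underline y=B\theta$ for some $\theta$. Inserting this $\theta$ in \eqref{eq:rate} gives $\frac12\ip\theta{B\theta}\le I(f)$.

The vector $(U_L(x_i))_i$ has the law of $v_L^{-1/2}B_L^{1/2}\xi$, with $\xi$ standard normal in $\R^m$. Put $z_L=v_L^{1/2}B_L^{1/2}\theta$. When $\|\xi-z_L\|\le1$, the point $v_L^{-1/2}B_L^{1/2}\xi$ is within distance $(\|B_L\|/v_L)^{1/2}\to0$ of $B_L\theta$, and $B_L\theta\to\underline y$. Thus, for large $L$ and a constant $c_m>0$,
\[
P(U_L\in V)\ge P(\|\xi-z_L\|\le1)\ge c_me^{-(\|z_L\|+1)^2/2}\ge e^{-v_L(I(f)+o(1))},
\]
where we used $\|z_L\|^2=v_L\ip\theta{B_L\theta}$. Since $P(U_L\in O)\ge P(U_L\in V)-e^{-Mv_L}$ and $M>I(f)$, the lower bound follows.

\medskip
The lower bound for the open set $K_M^c$ shows that $I\ge M$ outside $K_M$, so $I$ is good. Finally, let $A$ be finite and $s>\max_xb(x,x)$. For large $L$ we have $P(\max_x|U_L(x)|>R)\le2|A|e^{-v_LR^2/(2s)}$, so (ii) holds with $K_M$ a large cube.\qed

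\subsection{Proof of Lemma~\ref{lem:iteration}}
By \eqref{eq:kappa} and the mean value theorem,
\begin{equation}\label{eq:mvt}
0\le1-\kappa(t)\le\kappa'(1)(1-t),
\end{equation}
and the second inequality is strict for $t<1$.

(a) Applying \eqref{eq:mvt} at $\kappa_L(t)$ gives $0\le\g_{L+1}(t)\le\g_L(t)\le\dots\le\g_0(t)=1-t$. Hence the sequence is bounded and converges.

(b) Put $\alpha=\rho-1$ and
\[
\Delta(t)=(1-\kappa(t))^{-\alpha}-(1-t)^{-\alpha},\qquad-1\le t<1,
\]
with $\Delta(-1)=\infty$ if $\kappa(-1)=1$. By \eqref{eq:mvt} we have $\kappa(t)>t$ for $t<1$, so $\Delta>0$. Assumption~\ref{ass:A} reads $1-\kappa(t)=(1-t)\big(1-(c+o(1))(1-t)^\alpha\big)$, whence $\Delta(t)\to c\alpha$ as $t\to1^-$. As $c\ne0$, we get $c>0$. Thus $\Delta$ extends to a continuous map $[-1,1]\to(0,\infty]$, and $\delta:=\min\Delta>0$.

If $\kappa(t)=1$, then $\g_L(t)=0$ for all $L\ge1$. Otherwise $t<\kappa(t)<1$, so by \eqref{eq:kappa} all $\kappa_j(t)$ with $j\ge1$ lie in $(-1,1)$. Telescoping,
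\[
\g_L(t)^{-\alpha}=\frac{(1-\kappa_L(t))^{-\alpha}}L=\frac{(1-t)^{-\alpha}}L+\frac1L\sum_{j=0}^{L-1}\Delta(\kappa_j(t)).
\]
The right side is at least $\delta$. This gives the uniform bound $\g_L\le\delta^{-1/\alpha}$, and hence $\kappa_j(t)\to1$. So the terms of the sum tend to $c\alpha$, and $\g_L(t)^{-\alpha}\to c\alpha$.\qed

\subsection{Proof of Theorem~\ref{thm:fdd}}
By \eqref{eq:cov}, Lemma~\ref{lem:iteration} and bounded convergence in \eqref{eq:b},
\begin{equation}\label{eq:covlimit}
v_L\Cov(U_L(x),U_L(y))\to b_\g(x,y)\qquad\text{for all }x,y\in\Sd.
\end{equation}
The vectors are centered Gaussian, so this proves the weak convergence. The LDP is Lemma~\ref{lem:gauss} with $A=\{x_1,\dots,x_m\}$.\qed

\subsection{Proof of Lemma~\ref{lem:holder}}
For $f\in C(\Sd)$ and $z\ne w$, let $D_f(z,w)=|f(z)-f(w)|/\|z-w\|$. Write $\|\cdot\|_p$ for the norm of $L^p(\lambda\otimes\lambda)$. We first check that
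\begin{equation}\label{eq:GRR}
[f]\le C_d\|D_f\|_{4d}.
\end{equation}
For $0<r\le2$, let $f_r(x)$ be the average of $f$ over the cap $\{z:\|z-x\|\le r\}$. This cap has measure at least $ar^d$, where $a>0$ depends only on $d$. Suppose that $\|x-y\|\le r$ and $s\in\{r,r/2\}$. Points of the two caps defining $f_r(x)$ and $f_s(y)$ are at distance at most $3r$. H\"older's inequality on the product of these caps therefore gives
\[
|f_r(x)-f_s(y)|\le3r\,(a^2r^ds^d)^{-1/(4d)}\|D_f\|_{4d}\le C\sqrt r\,\|D_f\|_{4d},
\]
with $C=C(d)$. Take $y=x$ and sum over the radii $r,r/2,r/4,\dots$. Since $f$ is continuous, we obtain $|f(x)-f_r(x)|\le4C\sqrt r\,\|D_f\|_{4d}$ for every $x$. The case $s=r=\|x-y\|$ now gives \eqref{eq:GRR} with $C_d=9C$.

For a standard normal $Z$ and $p\ge2$, integration by parts and Jensen's inequality give
\[
\E|Z|^p=(p-1)\E|Z|^{p-2}\le p\,(\E|Z|^p)^{1-2/p},
\]
that is, $\E|Z|^p\le p^{p/2}$. Each $D_X(z,w)$ is the absolute value of a centered normal variable of variance at most $1$, so $\E\|D_X\|_p^p\le p^{p/2}$ by Fubini's theorem. For $p\ge4d$ we have $\|D_X\|_{4d}\le\|D_X\|_p$. Hence \eqref{eq:GRR} and Markov's inequality yield
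\[
P\big([X]>C_dR\sqrt p\,\big)\le P\big(\|D_X\|_p>R\sqrt p\,\big)\le R^{-p},
\]
as claimed.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
Put $X_L=\sqrt{v_L}\,U_L$. By Lemma~\ref{lem:iteration}(a),
\begin{equation}\label{eq:increment}
\Var(X_L(x)-X_L(y))=2\g_L(\ip xy)\le2(1-\ip xy)=\|x-y\|^2,
\end{equation}
so Lemma~\ref{lem:holder} applies to $X_L$. The set
\[
K(R)=\Big\{f\in C(\Sd):\ \int f\,d\nu=0,\ [f]\le C_dR\Big\}
\]
is closed, equicontinuous and bounded by $\sqrt2\,C_dR$. It is therefore compact by the Arzel\`a--Ascoli theorem. As soon as $v_L\ge4d$, the choice $p=v_L$, $R=e^M$ gives
\[
P\big(U_L\notin K(e^M)\big)\le e^{-Mv_L}.
\]
This is condition (ii) of Lemma~\ref{lem:gauss}, and \eqref{eq:covlimit} is condition (i). The LDP follows, and \eqref{eq:rate} is the rate function in the statement.

The choice $p=4d$ gives $P(X_L\notin K(2\sqrt d\,R))\le R^{-4d}$ for all $L$ and $R$. So $\{X_L\}_{L\ge1}$ is tight. Its finite-dimensional distributions converge by \eqref{eq:covlimit}, and Prokhorov's theorem gives the weak convergence.\qed

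\subsection{Proof of Theorem~\ref{thm:sparse}}
Take $2n$ points $x_1,\dots,x_n,y_1,\dots,y_n$, no two of which are equal or antipodal, and put $\ell(u)=\sum_{i=1}^n(u(x_i)-u(y_i))$. List the points as $z_1,\dots,z_{2n}$, with signs $\varepsilon_k=\pm1$ such that $\ell(u)=\sum_k\varepsilon_ku(z_k)$. The signs add up to zero, so $\ell(U_L)=\ell(T_L)$ and, by Lemma~\ref{lem:iteration}(b),
\begin{equation}\label{eq:white}
v_L\Var\ell(U_L)=-\sum_{j,k}\varepsilon_j\varepsilon_k\,\g_L(\ip{z_j}{z_k})\longrightarrow-h\sum_{j\ne k}\varepsilon_j\varepsilon_k=2nh.
\end{equation}
The tail of a real normal variable then gives, for every $a>0$,
\begin{equation}\label{eq:tail}
\lim_{L\to\infty}\frac{\log P(\ell(U_L)\ge a)}{v_L}=-\frac{a^2}{4nh},
\end{equation}
and the same holds with $>$ in place of $\ge$.

Suppose that the LDP holds with some rate function $J$, and fix $y\ne\pm x$. By \eqref{eq:tail} with $n=1$, the upper bound for the closed half-space $F=\{u:u(x)-u(y)\ge2\}$ gives $\inf_FJ\le1/h$. Hence some $f\in F$ has $J(f)<\infty$.

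Since $f$ is continuous, for every $n$ we can choose $2n$ points as above, with $x_i$ near $x$ and $y_i$ near $y$, such that $f(x_i)-f(y_i)>1$ for all $i$. Then $f$ belongs to the open half-space $\{u:\ell(u)>n\}$. The lower bound for this set and \eqref{eq:tail} give $J(f)\ge n/(4h)$. As $n$ is arbitrary, this is a contradiction.

Finally, suppose that a subsequence of $\sqrt{v_L}\,U_L$ converges weakly to $X$ in $C(\Sd)$. By \eqref{eq:white}, $X(x)-X(y)$ has law $\mathcal N(0,2h)$ for every $y\ne\pm x$. This is impossible, because $X(y)\to X(x)$ as $y\to x$.\qed

\begin{thebibliography}{99}

\bibitem{AN} K.~B. Athreya and P.~E. Ney, \emph{Branching processes}, Springer, 1972.

\bibitem{Baldi} P.~Baldi, \emph{Tightness and exponential tightness of Gaussian probabilities}, ESAIM Probab. Stat. \textbf{24} (2020), 113--126; arXiv:2001.02516.

\bibitem{Chevet} S.~Chevet, \emph{Gaussian measures and large deviations}, Probability in Banach spaces IV, Lecture Notes in Math., vol.~990, Springer, 1983, pp.~30--46.

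\bibitem{DFS} A.~Daniely, R.~Frostig, and Y.~Singer, \emph{Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity}, Adv. Neural Inf. Process. Syst. \textbf{29} (2016).

\bibitem{deAcosta} A.~de~Acosta, \emph{Upper bounds for large deviations of dependent random vectors}, Z. Wahrsch. Verw. Gebiete \textbf{69} (1985), 551--565.

\bibitem{DZ} A.~Dembo and O.~Zeitouni, \emph{Large deviations techniques and applications}, 2nd ed., Springer, 1998.

\bibitem{DMP} S.~Di~Lillo, C.~Macci, and B.~Pacchiarotti, \emph{Large deviation principles and functional limit theorems in the deep limit of wide random neural networks}, arXiv preprint, January 2026.

\bibitem{DMM} S.~Di~Lillo, L.~Maini, and D.~Marinucci, \emph{Phase transitions in the fluctuations of functionals of random neural networks}, arXiv:2604.19738.

\bibitem{DMSV} S.~Di~Lillo, D.~Marinucci, M.~Salvi, and S.~Vigogna, \emph{Spectral complexity of deep neural networks}, SIAM J. Math. Data Sci. \textbf{7} (2025).

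\bibitem{FV} P.~Friz and N.~Victoir, \emph{Large deviation principle for enhanced Gaussian processes}, arXiv:math/0512213.

\bibitem{GRR} A.~M. Garsia, E.~Rodemich, and H.~Rumsey, Jr., \emph{A real variable lemma and the continuity of paths of some Gaussian processes}, Indiana Univ. Math. J. \textbf{20} (1970/71), 565--578.

\bibitem{LT} T.~Liang and H.~Tran-Bach, \emph{Mehler's formula, branching process, and compositional kernels of deep neural networks}, arXiv:2004.04767.

\bibitem{MP} C.~Macci and B.~Pacchiarotti, \emph{Exponential tightness for Gaussian processes, with applications to some sequences of weighted means}, Stochastics \textbf{89} (2017), 469--484.

\bibitem{MPPTT} C.~Macci, B.~Pacchiarotti, K.~Papagiannouli, G.~L. Torrisi, and D.~Trevisan, \emph{Functional large deviations for wide deep neural networks with Gaussian initialization and Lipschitz activations}, arXiv:2601.18276.

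\bibitem{Neal} R.~M. Neal, \emph{Bayesian learning for neural networks}, Lecture Notes in Statistics, vol.~118, Springer, 1996.

\end{thebibliography}
\end{document}
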